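\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ksp}{\mbox{K-sets$^+$}}
\newcommand{\tg}{\tilde g}
\newcommand{\tG}{\tilde G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Approximating the \ksp{} Objective: a Logarithmic Threshold for Euclidean Data and a Fixed Number of Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \ksp{} algorithm finds a local maximum of a size-normalized sum of similarities. For centered Euclidean data, this objective is the variance explained by the partition, which K-means also maximizes. We determine how well its global maximum can be approximated for every fixed number $K\ge2$ of sets. If the Gram matrix has at most $D$ nonzero entries per row, a split along one principal direction achieves the ratio $O(\log D)$ in nearly linear time. We prove that this is optimal up to a constant factor unless P$=$NP. In particular, it is NP-hard to approximate the variance explained by 2-means within any constant factor. For $n$ points with no sparsity assumption, the ratio is $O(\log n)$, and Gap-ETH rules out $o(\log n)$.

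We then allow arbitrary real similarities and ask for the best two sets viewed in isolation. For this problem, and for the closely related QP-Ratio problem, the optimal polynomial-time ratio is $\Theta(D/\log^2D)$ unless P$=$NP. All the lower bounds come from one construction: a sparse isometry that preserves a $\{-1,0,1\}$-valued vector if a given formula is satisfiable, and contracts the $\ell_4$ norm of every vector if the formula is far from satisfiable.
\end{abstract}

{\bf keywords:} K-means; signed networks; spectral clustering; hardness of approximation

\section{Introduction}

A clustering heuristic is usually justified by an objective that it improves. Such a justification is incomplete until we know how close an efficient algorithm can come to the optimum. For the K-means \emph{cost}, much is known. Exact minimization is NP-hard for $K=2$ \cite{ADHP}, there are linear-time approximation schemes for fixed $K$ \cite{KSS}, and conditional lower bounds nearly match the running times of the best schemes \cite{CKSS,KM}.

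Chang, Chang, Lee and Liou \cite{KSP}, building on \cite{CLCL}, proposed the \ksp{} algorithm for data given by a sparse similarity measure $g$. It climbs to a local maximum of $\sum_k g(S_k,S_k)/|S_k|$, and for fixed $K$ each iteration takes linear time. Every pair of its output sets passes a cluster test when the remaining points are removed. These guarantees leave two questions open. How close can one come to the \emph{global} maximum? And can one find two sets that pass the test by nearly the largest possible margin?

The results on the K-means cost do not answer the first question, even for Euclidean data. Consider $n$ unit vectors, each of which has a nonzero inner product with at most $D$ of them. Their total sum of squares about the mean is at least $n-D$, and no partition into $K$ sets explains more than $KD$ of it. For fixed $K$ and $D$, \emph{every} partition therefore has a cost within $1+O(1/n)$ of the optimum. On sparse data, it is the explained part that separates a good partition from a bad one.

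Our first contribution answers the first question for Euclidean data and fixed $K$. A split along one principal direction has the ratio $O(\log D)$ (Theorem~\ref{th:upper}). This is a classical heuristic \cite{Boley,DH}, and its analysis adapts an argument of Bilu and Linial \cite{BL}. Our main result is the converse (Theorem~\ref{th:main}): a ratio of $c\log D$ is NP-hard for some absolute $c>0$ and all large $D$. Without sparsity, the Gap Exponential Time Hypothesis (Gap-ETH) excludes the ratio $o(\log n)$. To our knowledge, no superconstant hardness was known for this objective on Euclidean data. By contrast, related ratio objectives on graphs with nonnegative weights have constant-factor algorithms when the number of sets is free \cite{LMS}.

Our second contribution answers the second question for sparse similarities with real weights. That question is a balanced form of the QP-Ratio problem of Bhaskara, Charikar, Manokaran and Vijayaraghavan \cite{BCMV}, which also models the search for two polarized communities in a signed network \cite{BGGOR}. The work \cite{BCMV} gives an $\tilde O(n^{1/3})$ approximation. Under P$\ne$NP it excludes only an approximation scheme, and its evidence against larger constant factors rests on an average-case hypothesis or a variant of the Unique Games Conjecture. We show that both problems have the NP-hardness threshold $\Theta(D/\log^2D)$, and that a nearly linear-time algorithm attains it (Theorems~\ref{th:pairalg} and~\ref{th:pairhard}). Without sparsity, Gap-ETH excludes the ratio $n^{o(1)}$.

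The idea behind the lower bounds is as follows. An eigenvector is hard to round when its entries range over many scales. We build a chain of isometries along which the witness of a satisfiable formula stays on one scale. If the formula is far from satisfiable, every vector drifts to smaller scales along the chain. The data set contains one orthonormal system for each layer of the chain. A cluster can then use all the layers in the first case, but in effect only a bounded number of them in the second.

Several ingredients are borrowed. We use expander replacement \cite{PY} and the tensorization of $\ell_p$ operator norms, as in the hardness proof of \cite{BV}. One of our quadratic forms is modeled on Kitaev's propagation Hamiltonian \cite{KSV}. The size reduction under Gap-ETH is in the spirit of birthday repetition \cite{MR}.

\section{Clustering in a Euclidean space}

Let $\Omega$ be a set of $n$ data points with a symmetric similarity matrix $G=(g(x,x'))$ that has $m$ nonzero entries. We call $G$ \emph{$D$-sparse} if no row has more than $D$ nonzero entries, where $D\ge2$. A vector is \emph{ternary} if its entries lie in $\{-1,0,1\}$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm.

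\subsection{The objective function}

Put $g(S,S')=\sum_{x\in S}\sum_{x'\in S'}g(x,x')$, and let $\tG$ be the matrix of the centered similarity
\[
\tg(x,x')=g(x,x')-\frac{g(x,\Omega)+g(x',\Omega)}{n}+\frac{g(\Omega,\Omega)}{n^2}.
\]
For a partition of $\Omega$ into $K$ nonempty sets, $2\le K\le n$, define
\begin{equation}\label{eq:Q}
Q=\sum_{k=1}^K\frac{\tg(S_k,S_k)}{|S_k|},
\end{equation}
and let $Q^*$ be its maximum. An algorithm has \emph{ratio} $\alpha$ if its output has at least $1/\alpha$ times the optimal value.

In this section $G$ is positive semidefinite, so $g(x,x')=\ip{p_x}{p_{x'}}$ for some vectors $p_x$. Then $\tg$ is the semi-cohesion measure of \cite{KSP} for the semi-metric $\frac12\|p_x-p_{x'}\|^2$, and $Q$ is the corresponding \ksp{} objective. If $c_k$ and $c$ are the centroids of $S_k$ and $\Omega$, then
\[
Q=\sum_{k=1}^K|S_k|\,\|c_k-c\|^2 .
\]
This is the between-cluster sum of squares, or explained variance.

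Our reductions start from a 3-CNF formula with $N$ clauses. Call it \emph{$\gamma$-far} if every assignment violates at least $\gamma N$ clauses. By the PCP theorem \cite{ALMSS}, for some $\gamma>0$ it is NP-hard to tell satisfiable formulas from $\gamma$-far ones. Gap-ETH \cite{Dinur,MR} asserts that, for some $\gamma,\delta>0$, this cannot be done in time $O(2^{\delta N})$.

\subsection{A spectral start for the \ksp{} algorithm}

We use the standard guarantee for the power method \cite{KW}. For a positive semidefinite $n\times n$ matrix $M$ and $0<\eta\le1/2$, it finds a unit vector $v$ with $v^TMv\ge(1-\eta)\lambda_{\max}(M)$, with probability at least $0.9$, using $O(\eta^{-1}\log(n/\eta))$ multiplications by $M$.

\begin{algorithm}[t]
\KwIn{A positive semidefinite matrix $G$ and an integer $K$.}
\KwOut{A partition into $K$ nonempty sets.}
{\bf (1)} Find a unit vector $v$ with $v^T\tG v\ge\lambda_{\max}(\tG)/2$, and sort the points by their entries in $v$.

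{\bf (2)} Among the singletons and the nonempty proper prefixes and suffixes of this order, choose the set $S$ with the largest $\tg(S,S)/|S|$.

{\bf (3)} Split the sets $S$ and $\Omega\setminus S$ arbitrarily until there are $K$ sets.
\caption{The Spectral Start}\label{alg:one}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $G$ be positive semidefinite and $D$-sparse. Algorithm~\ref{alg:one} uses $O((n+m)\log n)$ arithmetic operations, and with probability at least $0.9$ its output satisfies
\[
Q\ge\frac{Q^*}{4K(\log D+8)} .
\]
\end{theorem}

Appendix A contains the proof. A polylogarithmic bound of this kind for positive semidefinite QP-Ratio appears in \cite{BCMV}. Since the \ksp{} algorithm never decreases $Q$, it inherits the guarantee when started from this partition. Its iterations are not counted in the time bound.

\subsection{A chain of isometries}\label{sec:chain}

The next theorem underlies all our lower bounds. It is proved in Appendix B.

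\begin{theorem}\label{th:core}
For every $\gamma>0$ there is a constant $\rho\in(0,1)$ with the following property. From a 3-CNF formula with $N$ clauses one can compute, in polynomial time, a matrix $U\in\mathbb R^{J\times I}$ with $|I|=24N$ and $|J|=10|I|$ such that:
\begin{itemize}
\item[(i)] $U^TU=\Id$, the entries of $U$ are multiples of $1/8$, and each row and column has at most $40$ nonzero entries.
\item[(ii)] If the formula is satisfiable, then $Uy$ is ternary for some $y\in\{-1,1\}^I$.
\item[(iii)] If the formula is $\gamma$-far, then $\|Uy\|_4\le\rho\|y\|_4$ for every $y\in\mathbb R^I$.
\end{itemize}
\end{theorem}

Take $I$ and $J$ disjoint, fix an integer $t\ge1$, and put $s=|I|^t$. The \emph{layers} are the sets $V_j=J^j\times I^{t-j}$, $0\le j\le t$, and $V$ is their union. For $i\le j$, define $W_{ij}:\mathbb R^{V_i}\to\mathbb R^{V_j}$ by
\[
W_{ij}=\Id_J^{\otimes i}\otimes U^{\otimes(j-i)}\otimes\Id_I^{\otimes(t-j)} .
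\]
These maps are isometries, and $W_{jk}W_{ij}=W_{ik}$. If the formula is satisfiable, the vectors $y_j=(Uy)^{\otimes j}\otimes y^{\otimes(t-j)}$ are ternary and satisfy
\begin{equation}\label{eq:yes}
W_{ij}y_i=y_j,\qquad \|y_j\|^2=s .
\end{equation}
Each $W_{j-1,j}$ is a direct sum of copies of $U$. So if the formula is $\gamma$-far, then
\begin{equation}\label{eq:no}
\|W_{ij}z\|_4\le\rho^{\,j-i}\|z\|_4\quad\text{for all }z .
\end{equation}

The results under Gap-ETH need smaller instances. We obtain them by merging tuples that play the same role.

\begin{definition}[Grouping]
A grouping is a partition of $V$ into $T$ classes, together with an integer $F\ge1$, of one of two kinds. In the \emph{plain} grouping, the classes are singletons and $F=1$. In the \emph{symmetric} grouping, two tuples are in the same class if one is a rearrangement of the other, and $F=\max\{1,\lfloor s/T\rfloor\}$.
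\end{definition}

The NP-hardness results use only the plain grouping. In both groupings, each class lies in one layer $V_j$, the vector $y_j$ is constant on it, and
\begin{equation}\label{eq:TF}
T(F-1)\le s .
\end{equation}
Call $Z=T+|V|/F$ the \emph{size} of the grouping. In the symmetric case we have $T=\binom{11|I|+t-1}{t}$, $F\ge s/(2T)$ and $|V|\le(t+1)10^ts$. Hence
\begin{equation}\label{eq:size}
\log Z=\begin{cases}O(t\log N)&\text{(plain)},\\ O(t\log(2+N/t))&\text{(symmetric)}.\end{cases}
\end{equation}
The cardinality of a symmetric class is a product of two multinomial coefficients, so the classes can be handled without listing $V$.

\subsection{Optimality of the logarithmic ratio}

\begin{theorem}\label{th:main}
There are absolute constants $c>0$ and $D_0$ such that the following hold for every fixed $K\ge2$. The input is a rational positive semidefinite matrix with $G\one=0$.
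\begin{itemize}
\item[(i)] For every fixed $D\ge D_0$, it is NP-hard to approximate $Q^*$ within the ratio $c\log D$ on $D$-sparse inputs, even if all the data points are unit vectors.
\item[(ii)] Without sparsity, no polynomial-time algorithm has the ratio $(\log n)^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, unless NP can be solved in quasi-polynomial time.
\item[(iii)] Without sparsity, no polynomial-time algorithm has a ratio $o(\log n)$, unless Gap-ETH fails.
\end{itemize}
\end{theorem}

For $K=2$, the hard instance in (i) consists of the columns of $W_{0t},\ldots,W_{tt}$ and their negatives. Appendix C shows that $Q^*\ge t+1$ for a satisfiable formula, and $Q^*=O(1)$ for a $\gamma$-far one.

Parts (i) and (iii) match Theorem~\ref{th:upper}, the latter with $D=n$. Here and below, the lower bounds extend to randomized algorithms under the randomized forms of the hypotheses.

\section{Beyond Euclidean spaces}

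\subsection{Two sets viewed in isolation}

In this section $G$ is any nonzero symmetric matrix with zero diagonal and entries in $[-1,1]$, such as the adjacency matrix of a signed network. The shift in \cite{KSP} associates with it the semi-metric $d(x,x')=1-g(x,x')$ for $x\ne x'$. For disjoint nonempty sets $S_1$ and $S_2$, let $\bar d_{kl}$ be the average of $d$ over $S_k\times S_l$, and define
\[
\Gamma(S_1,S_2)=\frac{|S_1||S_2|}{|S_1|+|S_2|}\,(2\bar d_{12}-\bar d_{11}-\bar d_{22}).
\]
This is the \ksp{} objective of the two sets after all other points have been removed. The guarantee in \cite{KSP} says that $\Gamma\ge0$ for every pair of output sets. We seek the pair with the largest $\Gamma$. With $v=\one_{S_1}/|S_1|-\one_{S_2}/|S_2|$, expanding the averages gives
\begin{equation}\label{eq:gamma}
\Gamma(S_1,S_2)=1+v^TGv/\|v\|^2 .
\end{equation}

The QP-Ratio problem \cite{BCMV} is to maximize
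\[
R(v)=v^TGv/\|v\|^2
\]
over nonzero ternary vectors $v$. The two signs mark two opposed communities, and the zeros mark neutral points. For communities of equal size, $\Gamma=1+R$. We write $\Gamma^*$ and $R^*$ for the two optima.

\subsection{Rounding an eigenvector}

When $G$ is indefinite, cutting an eigenvector sharply at a threshold can destroy cancellations between positive and negative terms. We cut it smoothly on a logarithmic scale. This is the IMS localization technique from the theory of Schr\"odinger operators \cite{CFKS}.

\begin{lemma}\label{lem:loc}
Let $M$ be symmetric, and let the positive weights $w_x$ satisfy $w_x\ge\sum_{x'}|M_{xx'}|$. Suppose that $v\ne0$ and $v^TMv=\epsilon\sum_xw_xv_x^2$ with $\epsilon>0$. Put $L=\pi/\sqrt{2\epsilon}$. For $k\in\mathbb Z$, let $\chi_k(u)=\cos(\frac\pi2(u/L-k))$ if $|u/L-k|\le1$, and $\chi_k(u)=0$ otherwise. Define $z^k\in[-1,1]^\Omega$ by
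\[
z^k_x=e^{-(k+1)L}\,v_x\,\chi_k(\log|v_x|),
\]
with $z^k_x=0$ if $v_x=0$. Then some $z=z^k$ satisfies
\[
z^TMz>\frac\epsilon3\,e^{-5/\sqrt\epsilon}\sum_xw_x|z_x| .
\]
\end{lemma}

Our algorithm applies the lemma to an approximate top eigenvector and rounds $z$. It returns the better of the result and a solution on two points.

\begin{theorem}\label{th:pairalg}
Let $G$ be $D$-sparse with $2\le D\le n-2$. For each of $\Gamma$ and $R$, the ratio $O(D/\log^2D)$ can be achieved with probability at least $0.9$ in $O(nD\log n\log^2D)$ operations on real numbers.
\end{theorem}

The lemma and the theorem are proved in Appendix D.

\subsection{Computational complexity}

\begin{theorem}\label{th:pairhard}
There are absolute constants $c>0$ and $D_0$ such that the following hold for each of $\Gamma^*$ and $R^*$.
\begin{itemize}
\item[(i)] For every fixed $D\ge D_0$, the ratio $cD/\log^2D$ is NP-hard on $D$-sparse inputs. If the entries are restricted to $\{-1,0,1\}$, the ratio $c\sqrt D/\log^2D$ is NP-hard.
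\item[(ii)] Without sparsity, no polynomial-time algorithm has the ratio $2^{(\log n)^{1-\epsilon}}$ for a fixed $\epsilon\in(0,1)$, unless NP can be solved in quasi-polynomial time.
\item[(iii)] Without sparsity, no polynomial-time algorithm has a ratio $n^{o(1)}$, unless Gap-ETH fails.
\end{itemize}
\end{theorem}

The same tools apply to Normalized QP-Ratio \cite{BCMV}. There one maximizes $v^TGv/\sum_xw_xv_x^2$ over nonzero ternary vectors, where $w_x=\sum_{x'}|g(x,x')|>0$. When the optimum is $\epsilon$, Trevisan's rounding \cite{Trevisan,BCMV} finds a solution of value $e^{-O(1/\epsilon)}$. For real weights of both signs, the right exponent is $1/\sqrt\epsilon$.

\begin{corollary}\label{cor:norm}
There are constants $c,C>0$ such that the following hold for Normalized QP-Ratio and every sufficiently small fixed $\epsilon>0$. If the optimum is at least $\epsilon$, a solution of value at least $e^{-C/\sqrt\epsilon}$ can be found in randomized polynomial time. It is NP-hard to distinguish an optimum of at least $\epsilon$ from one of at most $e^{-c/\sqrt\epsilon}$.
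\end{corollary}

Both results are proved in Appendix E.

\section{Conclusion}

For Euclidean data and a fixed number of sets, one principal direction gives the best worst-case guarantee for the \ksp{} objective, up to a constant factor. This holds for sparse data unless P$=$NP, and for general data under Gap-ETH. For the best pair of sets under a sparse real-valued similarity, the threshold is $\Theta(D/\log^2D)$.

We have not determined the dependence on $K$ in Theorem~\ref{th:upper}. For the pair problems, the threshold for unweighted signed networks and the best exponent of $n$ for dense inputs also remain open.

\section*{Appendix A}

This appendix contains the proof of Theorem~\ref{th:upper}.

A multiplication by $\tG$ costs $O(n+m)$. So does the incremental evaluation of $g(S,S)$ and $g(S,\Omega)$, and hence of $\tg(S,S)$, for all the sets in step (2). This gives the time bound.

Let $\alpha$ be the value found in step (2). We first show that
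\begin{equation}\label{eq:rows}
\sum_{x'}|\tg(x,x')|\le16D\alpha\quad\text{for all }x .
\end{equation}
If $n\le D$, this follows from $|\tg(x,x')|\le\max_u\tg(u,u)\le\alpha$. Otherwise, let $\mu=\max_x\|p_x\|^2$. A longest vector is orthogonal to some data vector, so one of these two has squared distance at least $\mu/4$ from the centroid. Thus $\alpha\ge\mu/4$. Each of the four terms in the definition of $\tg$ contributes at most $D\mu$ to the row sum, which proves \eqref{eq:rows}.

For $\tau>0$, let $f_\tau$ have the entry $\sgn(v_x)$ where $|v_x|>\tau$, and $0$ elsewhere. Put $n_\tau=\|f_\tau\|^2$. Then
\[
v=\int_0^\infty f_\tau\,d\tau,\qquad\int_0^\infty\tau n_\tau\,d\tau=\frac12 .
\]
The vector $f_\tau$ is the difference of the indicators of a suffix and a disjoint prefix. Since $\tG$ is positive semidefinite and $\tG\one=0$, we get $f_\tau^T\tG f_\tau\le2\alpha n_\tau$. By the Cauchy--Schwarz inequality,
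\[
f_\tau^T\tG f_\sigma\le2\alpha\sqrt{n_\tau n_\sigma}\le\alpha\Big(\frac{\tau n_\tau}\sigma+\frac{\sigma n_\sigma}\tau\Big).
\]
So the region $\tau/D\le\sigma\le D\tau$ contributes at most $2\alpha\log D$ to $v^T\tG v=\iint f_\tau^T\tG f_\sigma\,d\sigma\,d\tau$. By \eqref{eq:rows}, the region $\sigma<\tau/D$ contributes at most
\[
\sum_{x,x'}|\tg(x,x')|\int_0^{|v_x|}\frac\tau D\,d\tau\le8\alpha .
\]
The same bound holds for the region $\tau<\sigma/D$. Therefore
\[
Q^*\le K\lambda_{\max}(\tG)\le2K\,v^T\tG v\le4K\alpha(\log D+8).
\]
Finally, the partition $\{S,\Omega\setminus S\}$ has $Q\ge\alpha$. Splitting a set cannot decrease $Q$, because $\|a+b\|^2/(i+j)\le\|a\|^2/i+\|b\|^2/j$.

\section*{Appendix B}

This appendix contains the proof of Theorem~\ref{th:core}.

\emph{Step 1: equations.} Encode true as $1$ and false as $-1$, and introduce one global variable $o$. Following the standard reduction to 1-in-3 satisfiability, replace each clause $a\vee b\vee c$ by
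\begin{gather*}
-a+u_1+u_2+o=0,\qquad b+u_2+u_3+o=0,\\
-c+u_3+u_4+o=0,
\end{gather*}
with four fresh variables. When $o=1$, each equation says that exactly one of its first three terms is true.

If $a,b,c$ are all false, the first and third equations make every $u_i$ false, and the second one fails. If $b$ is true, take $u_2,u_3$ false, $u_1=a$ and $u_4=c$. If $b$ is false and $a$ is true, take $u_2$ true, $u_1,u_3$ false and $u_4=c$. The remaining case is symmetric. The equations are also invariant under negating all the variables. So a satisfiable formula gives a system with a $\pm1$ solution. For a $\gamma$-far formula, every $\pm1$ assignment violates at least a fraction $\gamma'=\gamma/3$ of the equations.

\emph{Step 2: tests.} List every equation twice, and let $I$ be the set of the $24N$ occurrences of variables. A variable $v$ has an even number $2n_v$ of occurrences. Identify them with the edges of a $4$-regular multigraph $X_v$ on $n_v$ vertices, in which every set $A$ of at most half the vertices has at least $h|A|$ outgoing edges. Such graphs can be built in polynomial time for an absolute constant $h>0$: use \cite{Alon} for large $n_v$, and a doubled cycle for bounded $n_v$.

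A \emph{test} reads four entries of a vector in $\mathbb R^I$. Each vertex of each $X_v$ has an \emph{equality test}, which reads its incident edges (a loop is read twice). Each listed equation has two identical \emph{sum tests}, which read its four occurrences multiplied by their signs in the equation. There are $|I|/2$ tests of each kind, and every entry is read exactly four times.

\emph{Step 3: the isometry.} Let
\begin{align*}
h_0&=(1,1,1,1),& h_1&=(1,1,-1,-1),\\
h_2&=(1,-1,1,-1),& h_3&=(1,-1,-1,1).
\end{align*}
An equality test \emph{accepts} $\pm h_0$, and a sum test accepts $\pm h_1,\pm h_2,\pm h_3$. A test that reads $w\in\mathbb R^4$ computes $\hat w_a=\ip{h_a}w/4$ for $a=0,\ldots,3$. If it accepts $h_a$, it outputs $\hat w_a$ once. Otherwise it outputs $\hat w_a/2$ four times. Let $Uy$ be the list of all outputs on $y$.

The two kinds of tests have $13$ and $7$ outputs. Thus $|J|=10|I|$, a row of $U$ has at most $4$ nonzero entries, and a column has at most $40$. The squares of the outputs of one test add up to $\sum_a\hat w_a^2=\|w\|^2/4$. Summing over the tests gives $\|Uy\|=\|y\|$, which proves (i). A solution of the equations makes every test read an accepted vector. Each test then outputs one entry $\pm1$ and zeros, which proves (ii).

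\emph{Step 4: ternary vectors.} From now on the formula is $\gamma$-far. A ternary vector $\sigma\in\mathbb R^I$ \emph{breaks} a test if the test reads neither $0$ nor an accepted vector. We claim that the number $b$ of broken tests satisfies
\begin{equation}\label{eq:broken}
b\ge\kappa\|\sigma\|_1
\end{equation}
for a constant $\kappa=\kappa(\gamma)\in(0,1]$.

Suppose that $b_v$ vertices of $X_v$ have broken tests. Label each vertex with the value of one of its edges, and let $a_v$ be a most frequent label. An edge whose ends have different labels has a broken end, so there are at most $4b_v$ such edges. Each label other than $a_v$ occupies at most half the vertices, and hence at most $4b_v/h$ of them. Each end of an edge with a value other than $a_v$ is either broken or not labeled $a_v$. So at most $C_1b_v$ edges have such a value, where $C_1=4+32/h$.

Let $\sigma'$ give the value $a_v$ to all the occurrences of $v$. It differs from $\sigma$ in at most $C_1b$ entries. So it breaks the sum tests of $b'\le(1+C_1)b$ equations. There are two cases.

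If $a_o=0$, every equation that contains a nonzero entry of $\sigma'$ is broken, and $\|\sigma'\|_1\le4b'$.

If $a_o\ne0$, every unbroken equation has four nonzero entries and holds. Replacing the zeros among the $a_v$ by ones gives a $\pm1$ assignment that violates at most $b'$ equations. Hence $\|\sigma'\|_1\le|I|\le4b'/\gamma'$.

In both cases $\|\sigma\|_1\le(C_1+4(1+C_1)/\gamma')\,b$, which proves \eqref{eq:broken}.

\emph{Step 5: real vectors.} For a test that reads $w$, let $\delta(w)$ be $\frac14\|w\|_4^4$ minus the sum of the fourth powers of its outputs. The outputs for $h_a$ contribute $\hat w_a^4$ to that sum if $h_a$ is accepted, and $\hat w_a^4/4$ otherwise. Moreover,
\[
\tfrac14\|w\|_4^4\ge\big(\tfrac14\|w\|^2\big)^2=\Big(\sum_a\hat w_a^2\Big)^2\ge\sum_a\hat w_a^4 .
\]
So $\delta(w)\ge0$, and equality forces $w$ to be a multiple of an accepted vector.

For $\tau>0$, let $w^{[\tau]}$ have the entry $\sgn(w_i)$ where $w_i^4>\tau$, and $0$ elsewhere. Let $\beta(w)$ be the measure of the set of $\tau$ for which $w^{[\tau]}$ is neither $0$ nor accepted. The function $\beta$ is continuous, because $w^{[\tau]}\ne u^{[\tau]}$ only on a set of measure at most $\sum_i|\sgn(w_i)w_i^4-\sgn(u_i)u_i^4|$. It vanishes on multiples of accepted vectors, and $\beta(w)\le\|w\|_4^4$.

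It follows that $\delta\ge\delta_0$ on the compact set $\{w:\|w\|_4=1,\ \beta(w)\ge\kappa/8\}$, for some $\delta_0\in(0,1]$ that serves both kinds of tests. As $\beta$ and $\delta$ are homogeneous of degree four,
\[
\beta(w)\le\frac\kappa8\|w\|_4^4+\frac{\delta(w)}{\delta_0}\quad\text{for all }w .
\]
Now let $y\in\mathbb R^I$. Apply \eqref{eq:broken} to $y^{[\tau]}$ and integrate over $\tau$. Since every entry is read four times,
\[
\kappa\|y\|_4^4\le\sum_{\text{tests}}\beta\le\frac\kappa2\|y\|_4^4+\frac{\|y\|_4^4-\|Uy\|_4^4}{\delta_0}.
\]
This proves (iii) for any $\rho<1$ with $\rho^4\ge1-\kappa\delta_0/2$.

\section*{Appendix C}

This appendix contains the proof of Theorem~\ref{th:main}.

\emph{The instance.} For $u\in V_j$, let $p_u=W_{jt}e_u$, a unit vector in $(\mathbb R^J)^{\otimes t}$. Fix a grouping. Let $P$ be the identity in the plain case, and the orthogonal projection onto the symmetric tensors in the symmetric case. Then $Pp_u$ depends only on the class of $u$.

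For each class $A$, take $\lfloor|A|/F\rfloor$ data points at $Pp_u$ and equally many at $-Pp_u$, where $u\in A$. The data set consists of $K-1$ copies of this configuration in mutually orthogonal spaces. Its centroid is zero, so $\tG=G$, and $n\le2KZ$.

The Gram matrix is rational and can be computed in time polynomial in $Z$, $N$ and $2^t$. Indeed, each $p_u$ is a tensor product of basis vectors and columns of $U$. In the symmetric case, the inner product of $P(a_1\otimes\cdots\otimes a_t)$ and $P(b_1\otimes\cdots\otimes b_t)$ is the permanent of $(\ip{a_i}{b_j})$ divided by $t!$. Ryser's formula evaluates it in $O(t^22^t)$ operations.

\emph{Satisfiable formulas.} In one copy, let $S$ consist of the data points $y_j(u)Pp_u$ from the classes on which $y_j(u)\ne0$. These classes contain $(t+1)s$ tuples. By \eqref{eq:TF},
\[
|S|\ge\frac{(t+1)s-T(F-1)}F\ge\frac{ts}F .
\]
We have $Py_t=y_t$, and $\ip{p_u}{y_t}=y_j(u)$ by \eqref{eq:yes}. So every point of $S$ has inner product $1$ with $y_t$. The Cauchy--Schwarz inequality gives $g(S,S)\ge|S|^2/s$. Take one such set in each copy, and put the remaining points in the last set. Then
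\begin{equation}\label{eq:Qyes}
Q^*\ge(K-1)\,t/F .
\end{equation}

\emph{Far formulas.} Let $f_j\in\mathbb R^{V_j}$ be ternary with $s_j$ nonzero entries. For $i<j$, H\"older's inequality and \eqref{eq:no} give
\begin{align*}
\ip{W_{jt}f_j}{W_{it}f_i}&=\ip{f_j}{W_{ij}f_i}\le\rho^{\,j-i}s_j^{3/4}s_i^{1/4}\\
&\le\rho^{\,j-i}\big(\tfrac34s_j+\tfrac14s_i\big).
\end{align*}
Summing the geometric series, we obtain
\begin{equation}\label{eq:flat}
\Big\|\sum_{j=0}^tW_{jt}f_j\Big\|^2\le C_\rho\sum_{j=0}^ts_j,\qquad C_\rho=\frac{1+\rho}{1-\rho}.
\end{equation}

Let $S$ be any set of data points in one copy. Assign to each of its points $F$ tuples from its class, with its sign, so that no tuple is used twice with the same sign. Opposite uses of a tuple cancel. Hence $F$ times the sum of the points of $S$ equals $P\sum_jW_{jt}f_j$ for ternary vectors $f_j$ with $\sum_js_j\le F|S|$. By \eqref{eq:flat}, $g(S,S)\le C_\rho|S|/F$. Both sides of this inequality add over orthogonal copies, so it holds for every subset of the data. Therefore
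\begin{equation}\label{eq:Qno}
Q^*\le KC_\rho/F .
\end{equation}

\emph{Parameters.} By \eqref{eq:Qyes} and \eqref{eq:Qno}, an algorithm with a ratio below $t/(2C_\rho)$ distinguishes the two kinds of formulas.

(i) Use the plain grouping. The inner products between layers $i$ and $j$ are the entries of $W_{ij}$, up to sign. So a row of $G$ has at most $2(t+1)40^t\le160^t$ nonzero entries. Take $t=\lfloor\log D/\log160\rfloor$. For fixed $D$ the reduction takes polynomial time.

(ii) Use the plain grouping with $t=2\lceil(\log N)^{1/\epsilon}\rceil$. By \eqref{eq:size}, $\log n=O(t^{1+\epsilon})$. So the reduction takes quasi-polynomial time, and $(\log n)^{1-\epsilon}=o(t)$.

(iii) Use the symmetric grouping with $t=2\lceil\eta N\rceil$ for a small constant $\eta>0$. By \eqref{eq:size}, $\log n=O(\eta\log(1/\eta)N)$. So a ratio $o(\log n)$ is $o(t)$, and we distinguish the formulas in time $e^{O(\eta\log(1/\eta)N)}$. For small $\eta$ this contradicts Gap-ETH.

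\section*{Appendix D}

This appendix contains the proofs of Lemma~\ref{lem:loc} and Theorem~\ref{th:pairalg}.

\emph{Proof of Lemma~\ref{lem:loc}.} The curve $\chi(u)=(\chi_k(u))_k$ lies on the unit sphere of $\ell_2$ and has speed $\pi/(2L)$. Put $u_x=\log|v_x|$, $v^k=e^{(k+1)L}z^k$ and $Y=\sum_xw_xv_x^2$. Points with $v_x=0$ are omitted from the sums. Then
\begin{multline*}
v^TMv-\sum_k(v^k)^TMv^k\\
=\frac12\sum_{x,x'}M_{xx'}v_xv_{x'}\|\chi(u_x)-\chi(u_{x'})\|^2 .
\end{multline*}
Since $u^2\le2\cosh u$, we have $|v_xv_{x'}|(u_x-u_{x'})^2\le v_x^2+v_{x'}^2$. So the right-hand side is at most $\pi^2Y/(4L^2)=\epsilon Y/2$, and
\[
\sum_ke^{2(k+1)L}(z^k)^TMz^k\ge\epsilon Y/2 .
\]
If $\chi_k(u_x)\ne0$, then $e^{(k+1)L}\le e^{2L}|v_x|$. Also $\sum_k\chi_k\le\sqrt2$. Hence
\[
\sum_ke^{2(k+1)L}\sum_xw_x|z^k_x|\le\sqrt2\,e^{2L}Y .
\]
For some $k$, the ratio of the corresponding terms is at least $\epsilon e^{-2L}/(2\sqrt2)$. The lemma follows from $2L<5/\sqrt\epsilon$.

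\emph{Proof of Theorem~\ref{th:pairalg}.} For $R$, rescale so that $\max|g|=1$, and put $M=G$. The two ends of an entry $\pm1$, suitably signed, give $R=1$. For $\Gamma$, put $M=\tG$. As $D\le n-2$, some two distinct points have similarity zero, and they give $\Gamma=1$. In both cases the optimum is at most $1+\lambda_{\max}(M)$, and the absolute row sums of $M$ are at most $4D$.

The power method for $M+4D\,\Id$, with $\eta=1/(8\log^2D)$, gives a unit vector $v$ with
\[
\lambda:=v^TMv\ge\lambda_{\max}(M)-D/\log^2D .
\]
If $\lambda\le400D/\log^2D$, the two-point solution has the required ratio. Otherwise the optimum is $O(\lambda)$, and Lemma~\ref{lem:loc} with $w_x=4D$ gives $z\in[-1,1]^\Omega$ with
\[
z^TMz>\theta\|z\|_1,\qquad\theta=\lambda/(3\sqrt D).
\]
It suffices to find a solution of value $\theta/8$, whose ratio is $O(\sqrt D)=O(D/\log^2D)$.

For $R$, the function $z^TGz-\theta\|z\|_1$ is affine in each coordinate on $[0,1]$ and on $[-1,0]$. Move the coordinates in turn to the better endpoint. The function stays positive, so we reach a nonzero ternary vector with $R>\theta$.

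For $\Gamma$, let $\bar z$ be the mean entry of $z$, and replace $z$ by $(z-\bar z\one)/2$. This does not increase $\|z\|_1$. The new vector lies in $[-1,1]^\Omega$, sums to zero, and satisfies $z^TGz>\theta\|z\|_1/4$. Put $a=\|z\|_1/2$, and multiply $z$ by $\max\{1,\lfloor a\rfloor\}/a\ge1/2$. The entries stay in $[-1,1]$, since each had absolute value at most $\min\{1,a\}$. Now the positive and negative parts have the same positive integer sum, and $z^TGz>\theta\|z\|_1/8$.

We finish by pipage rounding \cite{AS}. If $z$ has a fractional entry, it has a second one of the same sign. The function $\Psi(z)=z^TGz+\|z\|^2$ is convex in the direction $e_x-e_{x'}$, because $2-2g(x,x')\ge0$. So we can make one of the two entries integral without decreasing $\Psi$, while keeping their sum and keeping both in $[0,1]$ or both in $[-1,0]$. We end with two sets of equal size and an unchanged $\|z\|_1$. By \eqref{eq:gamma}, $\Gamma=\Psi(z)/\|z\|_1>\theta/8$.

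Each point lies in the support of at most two vectors $z^k$, so all of them can be evaluated in $O(m+n\log n)$ operations. The rounding takes at most $n$ steps of cost $O(D)$. The power method dominates the running time.

\section*{Appendix E}

This appendix contains the proofs of Theorem~\ref{th:pairhard} and Corollary~\ref{cor:norm}.

\emph{The instance.} Let $t=2\ell$ and $\Lambda=16(t+1)^2$. Define a symmetric matrix $B$ on $V$ by
\[
z^TBz=\frac1\Lambda\sum_{j=0}^t\|z_j\|^2-\sum_{j=1}^t\|z_j-W_{j-1,j}z_{j-1}\|^2,
\]
where $z_j$ is the restriction of $z$ to $V_j$. The diagonal blocks of $B$ are $(1/\Lambda-1)\Id$ or $(1/\Lambda-2)\Id$. Its other nonzero blocks are the $W_{j-1,j}$ and their transposes. Thus $B$ is $81$-sparse. The definition also gives $\|B\|\le4$.

Fix a grouping and an integer $r$ with $2\le r\le\rho^{-\ell}$. Represent each class $A$ by $rn_A$ data points, where $n_A=\lceil|A|/F\rceil$. Two distinct points that represent $A$ and $A'$ (possibly $A=A'$) have the similarity
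\begin{equation}\label{eq:sim}
\frac{\one_A^TB\one_{A'}}{4F\,n_An_{A'}} .
\end{equation}
This number lies in $[-1,1]$ because $\|B\|\le4$, and it is negative for $A=A'$. Call the resulting zero-diagonal matrix $G_0$. The instance is $G=G_0\oplus G_0$, and it has $n\le2rZ$ points.

The entries are easy to compute in the symmetric case as well. For $A\subseteq V_j$ and $A'\subseteq V_{j-1}$, the numerator vanishes unless the multiset of $A'$ arises from that of $A$ by replacing some $a\in J$ with some $b\in I$. In that case it equals $U_{ab}$ times the number of tuples in $A$ with $j$th entry $a$.

For a vector $v$ on the points of $G_0$, let $z(u)$ be the average of $v$ over the points that represent the class of $u$. Restoring the diagonal entries \eqref{eq:sim} shows that
\begin{equation}\label{eq:blow}
0\le v^TG_0v-\frac{r^2}{4F}\,z^TBz\le\|v\|^2 .
\end{equation}

\emph{Satisfiable formulas.} Give each point the value of $y_j$ on its class. Then $z^TBz=(t+1)s/\Lambda$ by \eqref{eq:yes}, and $\|v\|^2\le2r(t+1)s/F$ by \eqref{eq:TF}. The ternary vector $(v,-v)$ sums to zero, so
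\begin{equation}\label{eq:Ryes}
\min\{R^*,\Gamma^*\}\ge r/(8\Lambda).
\end{equation}

\emph{Far formulas.} We show that
\begin{equation}\label{eq:Rno}
v^TG_0v\le2\|v\|^2
\end{equation}
whenever the entries of $v$ lie in $\{a,0,-b\}$ for some $a,b>0$. The same bound then holds for $G$, so $R^*\le2$ and, by \eqref{eq:gamma}, $\Gamma^*\le3$.

Negating $v$ if necessary, assume $a\ge b$. Write $z=z^+-z^-$ with positive and negative parts, and put $E=F\|v\|^2/r$. Since $|A|\le Fn_A$, we have
\[
\|z^+\|_\infty\le a,\qquad a\|z^+\|_1\le E .
\]
Consequently $\|z^+\|_4\le a^{1/2}E^{1/4}$ and $\|z^+\|_{4/3}\le a^{-1/2}E^{3/4}$. The same bounds hold for $z^-$ with $b$ in place of $a$. H\"older's inequality, \eqref{eq:no} and $a\ge b$ now give
\begin{equation}\label{eq:two}
\begin{aligned}
|\ip{z_\ell^+}{W_{0\ell}z_0}|&\le2\rho^\ell E,\\
|\ip{z_t}{W_{\ell t}z_\ell^-}|&\le2\rho^\ell E .
\end{aligned}
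\end{equation}

If $z^TBz\le0$, then \eqref{eq:Rno} follows from \eqref{eq:blow}. Otherwise, put $H=\max_j\|z_j\|$. By the definition of $B$ and the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^t\|z_j-W_{j-1,j}z_{j-1}\|\le\sqrt{\frac{t(t+1)}\Lambda}\,H\le\frac H4 .
\]
As the maps are isometries, $\|z_\ell\|\ge3H/4$ and
\[
\|z_\ell-W_{0\ell}z_0\|+\|z_t-W_{\ell t}z_\ell\|\le H/4 .
\]
Together with \eqref{eq:two}, these inequalities yield
\begin{align*}
\tfrac9{16}H^2\le\|z_\ell\|^2&=\ip{z_\ell^+}{z_\ell}-\ip{W_{\ell t}z_\ell^-}{W_{\ell t}z_\ell}\\
&\le4\rho^\ell E+\tfrac14H^2 .
\end{align*}
So $H^2\le13\rho^\ell E$, and $z^TBz\le(t+1)H^2/\Lambda\le\rho^\ell E$. By \eqref{eq:blow}, $v^TG_0v\le(r\rho^\ell/4+1)\|v\|^2$. This proves \eqref{eq:Rno}.

The gap between the two cases is therefore at least $r/(24\Lambda)$.

\emph{Part (i).} Use the plain grouping, $r=\lfloor D/81\rfloor$ and $\ell=\lceil\log r/\log(1/\rho)\rceil$. Then $G$ is $D$-sparse, and the gap is $\Omega(D/\log^2D)$.

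For entries in $\{-1,0,1\}$, we use the following fact. For each $a\in[-1,1]$ there is a symmetric $r\times r$ matrix $X_a$, with zero diagonal and other entries $\pm1$, such that $\|X_a-a\one\one^T\|=O(\sqrt r)$. Indeed, choose the entries above the diagonal independently with mean $a$. A symmetric matrix with independent, bounded, centered entries has norm $O(\sqrt r)$ with positive probability \cite[Sec.~4.4]{Vershynin}. For fixed $D$ we need only finitely many values of $a$, so we can find the matrices by exhaustive search.

Replace the $r\times r$ block of $G$ that comes from each $B_{uu'}\ne0$ by $X_{B_{uu'}/4}$. There are at most $81$ such blocks in a row, so $G$ changes by $O(\sqrt r)$ in spectral norm. The optimum is then at least $r/(8\Lambda)-O(\sqrt r)$ in one case and $O(\sqrt r)$ in the other. The gap is $\Omega(\sqrt D/\log^2D)$.

\emph{Parts (ii) and (iii).} Take $r=\lfloor\rho^{-\ell}\rfloor$, so that the gap is $e^{\Omega(t)}$ and $\log n\le\log Z+O(t)$. Choose the grouping and $t$ as in parts (ii) and (iii) of Appendix C. The bounds on the running time are unchanged. The ratios $2^{(\log n)^{1-\epsilon}}$ and $n^{o(1)}$ are then $e^{o(t)}$, which is below the gap.

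\emph{Proof of Corollary~\ref{cor:norm}.} Let $\Delta$ be the diagonal matrix of the weights $w_x$. If the optimum is at least $\epsilon$, the power method for $\Id+\Delta^{-1/2}G\Delta^{-1/2}$ gives a real vector of normalized value at least $\epsilon/2$. Apply Lemma~\ref{lem:loc} with $M=G$, and round as for $R$ in Appendix D, with $\sum_xw_x|z_x|$ in place of $\|z\|_1$. The resulting value is at least $\frac\epsilon6e^{-5\sqrt{2/\epsilon}}\ge e^{-C/\sqrt\epsilon}$.

For the lower bound, use the plain grouping with $r=\lfloor\rho^{-\ell}\rfloor$. Every point has $r/9\le w_x\le81r$, where the lower bound comes from the other $r-1$ points of its class. By \eqref{eq:Ryes} and \eqref{eq:Rno}, the normalized optimum is at least $1/(648\Lambda)$ for a satisfiable formula and at most $18/r$ for a far one. Take the largest $\ell$ with $648\Lambda\le1/\epsilon$. Then $\ell=\Theta(1/\sqrt\epsilon)$, and $18/r\le e^{-c/\sqrt\epsilon}$ for small $\epsilon$.

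\end{document}
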